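# Residual variance and an ancillarity paradox in linear models with random predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a normal linear model with $n$ observations and $d<n$ fixed predictors, the residual mean square is the best unbiased estimator of the residual variance. We ask whether it is even admissible among unbiased estimators when the predictors are random with a known distribution. For Gaussian predictors, it is admissible if and only if $d\le4$ and $n\ge2d-1$. In every other case, a single estimator is exactly unbiased and has strictly smaller variance for every signal and every error distribution with finite fourth moments. For $d\ge9$ we give such an estimator in closed form. It removes a fixed fraction of the variance when $d$ is proportional to $n$. The improvement in five or more dimensions extends to all nondegenerate random designs, for spherically symmetric errors.

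## 1. Introduction

Suppose that we observe $y\in\mathbb R^n$ and a random $n\times d$ matrix $X$, with
$$y=X\beta+\epsilon. \tag{1}$$
The parameter $\beta\in\mathbb R^d$ is unknown, and the error vector $\epsilon$ is independent of $X$. Throughout, $m=n-d\ge1$ and $X$ has full column rank almost surely. Put
$$V=(X^TX)^{-1},\qquad b=VX^Ty,\qquad S=\|y-Xb\|^2 .$$
The standard estimator of the residual variance $\sigma^2$ is the residual mean square
$$\hat\sigma_0^2=S/m .$$
With normal errors, and conditionally on $X$, it is the uniformly minimum variance unbiased estimator.

Dicker (2012, 2014) observed that a random design supplies other unbiased estimators. If the rows of $X$ are iid $N(0,I)$, then
$$\hat\sigma^2=\frac{(n+d+1)\|y\|^2-\|X^Ty\|^2}{n(n+1)} \tag{2}$$
has mean $\sigma^2$, although it is biased given $X$. This estimator was designed for $d\ge n$, but Dicker also compared it with $\hat\sigma_0^2$ for $d<n$. With normal errors, $\tau^2=\|\beta\|^2$ and $d/n\to\rho\in(0,1)$, he found that
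$$\operatorname{Var}(\hat\sigma^2)\sim\frac2n\{\rho(\sigma^2+\tau^2)^2+\sigma^4+\tau^4\},\qquad \operatorname{Var}(\hat\sigma_0^2)\sim\frac{2\sigma^4}{n(1-\rho)}. \tag{3}$$
Thus $\hat\sigma^2$ is better for weak signals and arbitrarily worse for strong ones.

We ask whether this trade-off is necessary. Call $\hat\sigma_0^2$ *admissible among unbiased estimators* if, under normal errors, no unbiased estimator has variance at most $\operatorname{Var}(\hat\sigma_0^2)$ for all $(\beta,\sigma^2)$ and smaller variance for some. For Gaussian predictors with known covariance, we prove that
$$\hat\sigma_0^2\text{ is admissible among unbiased estimators}\iff d\le4\ \text{ and }\ n\ge2d-1. \tag{4}$$
So the residual mean square can be improved uniformly whenever $d\ge5$, and in exactly three further cases: $(n,d)=(4,3),(5,4),(6,4)$.

Later work has refined (2) using maximum likelihood (Dicker and Erdogdu, 2016), optimized spectral weights (Janson et al., 2017), and added statistics with mean zero (Livne et al., 2022). These papers concern high-dimensional accuracy. We know of no earlier unbiased estimator that improves on $\hat\sigma_0^2$ at every parameter value, and of no earlier result ruling one out for a known random design.

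### 1.1 Distributional assumptions

We assume that $0<E\|\epsilon\|^4<\infty$ and define $\sigma^2=n^{-1}E\|\epsilon\|^2$. For iid centered errors this is the usual residual variance. *Normal errors* means $\epsilon\sim N(0,\sigma^2I)$. *Spherical errors* means that the law of $\epsilon$ is orthogonally invariant.

Our admissibility theorem uses normal errors, so it also rules out improvement over any larger family of error laws. Our improved estimators work for all spherical errors simultaneously. For Gaussian predictors, they work for all errors.

### 1.2 Correlation among predictors

If the rows of $X$ are iid $N(0,\Sigma)$ with $\Sigma$ known and positive definite, we may work with $X\Sigma^{-1/2}$. Then $\tau^2=\beta^T\Sigma\beta$, and nothing is lost by taking $\Sigma=I$.

Some knowledge of the design distribution is essential. If $\Sigma$ is unrestricted and the errors are normal, the Gram matrix of $(X,y)$ is complete and sufficient. The Lehmann–Scheffé theorem then makes $\hat\sigma_0^2$ the best unbiased estimator in every dimension.

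### 1.3 Additional remarks

The closest precedent for (4) is the ancillarity paradox of Brown (1990). There, the least squares estimator of an intercept is admissible given $X$ but inadmissible after averaging over $X$. Related phenomena are known for regression coefficients (Shaffer, 1991) and for confidence estimation (Wang, 1999). Azriel (2019) discusses the conditionality principle for (2) when $d\ge n$, where $\hat\sigma_0^2$ does not exist. For $d<n$, the residual variance might seem immune, because the law of $S$ under normal errors does not depend on $X$. Zhang and Zhou (2026) make this point for equivariant estimation.

Stein (1964) showed that every multiple of $S$ is inadmissible when bias is allowed. That result holds for fixed designs in every dimension and has a different mechanism. The critical dimension five appears in Johnstone's (1988) work on loss estimation. It has the same source here: $\|\beta\|^{-2}$ is strictly superharmonic exactly when $d\ge5$.

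### 1.4 Overview of the paper

Section 2 gives a closed-form improvement for Gaussian predictors. Section 3 treats general designs and derives (4). Section 4 evaluates the gain numerically, and Section 5 lists open questions. The proofs are in the Appendix, and one moment calculation is deferred to the Supplemental Text.

## 2. Gaussian predictors: $\Sigma=I$

In this section the entries of $X$ are iid $N(0,1)$ and $9\le d<n$.

### 2.1 Motivation and the basic estimator

Let $A=\|Xb\|^2$ and $B=\|X^Ty\|^2$. Since $\|y\|^2=A+S$, the two unbiased estimators above differ by
$$\hat\sigma_0^2-\hat\sigma^2=\frac{1}{n(n+1)}\Big\{B-(n+d+1)A+\frac{d(d+1)}{m}S\Big\}. \tag{5}$$
In view of (3), one would like to subtract all of (5) from $\hat\sigma_0^2$ when the signal is weak, and little of it when the signal is strong. We use the weight $F^{-2}$, where $F=(A/d)/(S/m)$ is the overall $F$-statistic.

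A random weight introduces bias, but for this weight a change of the constants in (5) removes the bias exactly. Let $k=(d-3)(d-4)$ and define
$$U=\Big(\frac SA\Big)^2\Big\{B-(n+d-3)A+\frac{k}{m+4}S\Big\},\qquad \check\sigma^2=\hat\sigma_0^2-cU. \tag{6}$$
We set $U=0$ if $S=0$. The constant $c$ is given by
$$c=\frac{2k}{m(m+4)(m+6)\,\nu},\qquad q=\frac{(d-4)(m+8)}{(d-6)(m+4)},$$
$$\nu=2n+(d-3)^2\Big\{(q-1)^2+\frac{2(n+2)q^2}{(d-8)(m+8)}\Big\}.$$
If $d/n\to\rho\in(0,1)$, then
$$\nu\sim\frac{2n^2}{m},\qquad c\sim\frac{d^2}{m^2n^2}. \tag{7}$$
Hence $c(S/A)^2\sim F^{-2}/n^2$, as intended.

**Theorem 1** [Unbiasedness]. *For every $\beta$ and every error distribution, $E(\check\sigma^2)=\sigma^2$.*

### 2.2 Uniform improvement

**Theorem 2** [Domination]. *For every $\beta$ and every error distribution,*
$$\operatorname{Var}(\hat\sigma_0^2)-\operatorname{Var}(\check\sigma^2)\ \ge\ c^2\nu\,E\Big(\frac{S^4}{A^2}\Big)\ \ge\ \frac{c^2\nu m^4\sigma^8}{(d\sigma^2+n\tau^2)^2}\ >\ 0. \tag{8}$$
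*The first inequality is an equality when $\beta=0$.*

*Remark 1.* The errors may be skewed, discrete or dependent, and their distribution need not be known. James–Stein estimators have a similar robustness within the spherical family (Cellier et al., 1989). Here the Gaussian design supplies the symmetry.

*Remark 2.* The restriction $d\ge9$ makes $U$ square integrable. Like (2), the estimator $\check\sigma^2$ can be negative. Section 3 gives a nonnegative improvement in every case where improvement is possible.

With normal errors, $\operatorname{Var}(\hat\sigma_0^2)=2\sigma^4/m$, and $S$ is independent of $A$. Combining (7) and (8) gives the following.

**Corollary 1.** *Suppose that the errors are normal, that $\theta=\tau^2/\sigma^2$ is fixed, and that $d/n\to\rho\in(0,1)$. Then*
$$\limsup\frac{\operatorname{Var}(\check\sigma^2)}{\operatorname{Var}(\hat\sigma_0^2)}\le1-\frac{\rho^4}{(\rho+\theta)^2}.$$
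*If $\theta=0$, the ratio converges to $1-\rho^2$.*

By (3), $1-\rho^2$ is also the limiting ratio for $\hat\sigma^2$ at $\theta=0$. So the whole asymptotic advantage of (2) at zero signal is available without bias, and without losing to $\hat\sigma_0^2$ at any signal strength.

## 3. General designs

Now let $X$ have an arbitrary known distribution. Its rows need not be independent.

### 3.1 Inadmissibility

Let $p=p_{\beta,\sigma^2}(y\mid X)$ be the conditional density under normal errors, and let $Q=\|X(b-\beta)\|^2$. Then $\|\epsilon\|^2=S+Q$, and differentiation gives
$$2\sigma^4\,\partial_{\sigma^2}p=(S+Q-n\sigma^2)p,\qquad \sigma^4\operatorname{tr}(V\nabla_\beta^2p)=(Q-d\sigma^2)p. \tag{9}$$

Suppose that a statistic $T$, bounded by a multiple of $S$, has conditional mean $\Phi(\beta,\sigma^2)$ not depending on $X$. Suppose also that $g=g(V)$ is bounded, with $Eg=0$ and $E(gV)=\gamma I$. Subtracting the identities in (9) shows that
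$$E(gT)=0,\qquad E(SgT)=-\gamma\sigma^4\Delta_\beta\Phi. \tag{10}$$
Only the values of $T$ on $\{g\ne0\}$ matter here.

A strictly superharmonic $\Phi$ therefore yields a control variate whose covariance with $S$ never changes sign. That covariance must also be comparable to the variance of the control variate. For $\Phi\approx\|\beta\|^{-2}$ and $d\ge5$, both have order $\|\beta\|^{-4}$. In lower dimensions, nearly singular designs can produce the same effect if they occur often enough.

**Theorem 3** [Inadmissibility]. *Suppose that one of the following holds.*

*(a) $d\ge5$, and $\operatorname{tr}(\Lambda V)$ is not almost surely constant for any nonzero positive semidefinite matrix $\Lambda$.*

*(b) The law of $X$ is invariant under permutations and sign changes of its columns. For some $0<\kappa<d$, $P(\operatorname{tr}V>s)\asymp s^{-\kappa/2}$ on $s\ge1$.*

*Then there is an estimator $\delta=\delta(b,S,V)$, with $\frac12\hat\sigma_0^2\le\delta\le\frac32\hat\sigma_0^2$, such that*
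$$E(\delta)=\sigma^2\quad\text{and}\quad\operatorname{Var}(\delta)<\operatorname{Var}(\hat\sigma_0^2)$$
*for every $\beta$ and every spherical error distribution.*

*Remark 1.* Condition (a) involves no moment assumptions and allows discrete designs. Its second part holds whenever $X$ has a Lebesgue density. Some such condition is needed to exclude fixed designs.

### 3.2 Admissibility

**Theorem 4** [Admissibility]. *Suppose that the errors are normal, that $d\le4$, and that $P(\operatorname{tr}V>s)=O(s^{-d/2})$ as $s\to\infty$. If $\delta(y,X)$ is unbiased for $\sigma^2$ and $\operatorname{Var}(\delta)\le\operatorname{Var}(\hat\sigma_0^2)$ for all $(\beta,\sigma^2)$, then $\delta=\hat\sigma_0^2$ almost surely.*

*Remark 1.* The proof also limits the possible gain when $d\ge5$. Suppose that $E(\operatorname{tr}V)^2<\infty$, as holds for Gaussian predictors with $m\ge4$, and let $\sigma=1$. For any unbiased estimator dominating $\hat\sigma_0^2$, the variance reduction averaged over $\|\beta\|\le L$ is $O(L^{-4})$. The decay $\tau^{-4}$ in (8) therefore cannot be improved.

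*Example 1 (Gaussian predictors).* Let $X$ have iid $N(0,1)$ entries. Each diagonal entry of $V$ is distributed as $1/\chi^2_{m+1}$. Since $V_{11}\le\operatorname{tr}V\le d\max_jV_{jj}$,
$$P(\operatorname{tr}V>s)\asymp s^{-(m+1)/2}.$$
Theorem 4 applies if $d\le\min(4,m+1)$. Theorem 3(a) applies if $d\ge5$, and Theorem 3(b) applies if $d>m+1$. Lemma A1(ii) below removes the requirement that the errors be spherical. This gives (4) in the following stronger form.

**Corollary 2.** *Let the rows of $X$ be iid $N(0,\Sigma)$, with $\Sigma$ known and $d<n$.*

*(i) If $d\le4$ and $n\ge2d-1$, then $\hat\sigma_0^2$ is admissible among unbiased estimators.*

*(ii) Otherwise, there is a nonnegative estimator that is unbiased and has strictly smaller variance than $\hat\sigma_0^2$, for every $\beta$ and every error distribution.*

## 4. Numerical results

For normal errors, (8) bounds the relative variance reduction from below by
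$$\frac{2k^2(m+2)}{(m+4)(m+6)\,\nu}\ \sigma^4E(A^{-2}).$$
Here $\sigma^4E(A^{-2})$ equals $\{(d-2)(d-4)\}^{-1}$ if $\theta=0$, and is at least $(d+n\theta)^{-2}$ in general. Table 1 evaluates these expressions at the dimensions used in Example 2 of Dicker (2012). No simulation is involved.

| | $d=250$ | $d=350$ | $d=450$ |
|---|---|---|---|
| $\theta=0$ (exact) | 22.7% | 43.2% | 60.2% |
| $\theta=1/4$ (lower bound) | 9.8% | 23.0% | 36.4% |
| $\theta=1$ (lower bound) | 2.4% | 7.2% | 13.3% |

*Table 1. Reduction in variance from using $\check\sigma^2$ in place of $\hat\sigma_0^2$, for $n=500$. Entries are rounded down.*

## 5. Discussion

For Gaussian predictors with known covariance, Corollary 2 determines exactly when the optimality of the residual mean square survives, as admissibility, after averaging over the design. In high dimensions, the cost of insisting on conditional unbiasedness is a constant fraction of the variance.

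We do not claim that $\check\sigma^2$ is itself admissible or asymptotically efficient. It would be useful to know whether an unbiased estimator can dominate $\hat\sigma_0^2$ and also match the asymptotic variance of the estimator of Dicker and Erdogdu (2016). For $d\le4$, Theorems 3 and 4 leave open some designs for which $\operatorname{tr}V$ has a heavy tail, namely those with irregular tails or without column symmetry.

## Appendix

Write $R=\|\epsilon\|$ and $\mu_j=E(\chi_m^2)^j=m(m+2)\cdots(m+2j-2)$. The letter $C$ denotes positive constants that depend only on $n$, $d$ and the law of $X$.

**Lemma A1.** *Fix $\beta$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $X$.*

*(i) Suppose that $H(X,\epsilon)$ is integrable with mean zero under normal errors, for every $\sigma>0$. If $h(r)=EH(X,r\omega)$ is continuous on $(0,\infty)$, then $h\equiv0$.*

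*(ii) If $X$ has iid $N(0,1)$ entries, replacing $\epsilon$ by $R\omega$, with $\omega$ independent of $(X,R)$, does not change the law of $(b,S,V)$.*

*Proof.* In (i), the Laplace transform of $t^{n/2-1}h(\sqrt t)$ vanishes identically. For (ii), let $O$ be an independent Haar orthogonal matrix. Replacing $(X,\epsilon)$ by $(OX,O\epsilon)$ leaves $(b,S,V)$ unchanged. Moreover, $OX$ has the law of $X$ and is independent of $O\epsilon$. ∎

Part (i) extends moment identities from normal to spherical errors, by conditioning on $R$. Every $H$ to which we apply it vanishes when $\epsilon=0$.

### Proof of Theorems 1 and 2

By Lemma A1(ii), we may assume spherical errors. Put $N=B-(n+d-3)A$ and
$$f_j=E(S^{j+2}A^{-j})/\mu_{j+2},\qquad j=2,3,4.$$

*Step 1: integrability.* Condition on $X$ and $R=r>0$. Let $z,\xi\in\mathbb R^d$ be the coordinates of $Xb$ and $X\beta$ in an orthonormal basis of the column space of $X$. Then
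$$A=\|z\|^2,\qquad S=r^2-\|z-\xi\|^2,$$
and $z$ has density $Cr^{2-n}S^{m/2-1}$ on the ball $\|z-\xi\|<r$.

For $j\le4$ we have $2.2j<d$, so the integral of $\|z\|^{-2.2j}$ over any ball of radius $r$ is at most $Cr^{d-2.2j}$. Hence
$$E\{(S^{j+2}A^{-j})^{1.1}\mid X,R=r\}\le Cr^{4.4}.$$
Since $|N|\le\{\operatorname{tr}(X^TX)+n+d\}A$, it follows that $E(|U|^{2.2}\mid R=r)\le Cr^{4.4}$. Thus all moments used below are finite. By uniform integrability, their conditional versions are continuous in $r$.

*Step 2: exact moments.* First take normal errors with $\sigma=1$. Then $S\sim\chi_m^2$ is independent of $(A,N)$, and $f_j=E(A^{-j})$. Proposition S1 in the Supplemental Text gives $E(N/A^2)=-kf_2$. Therefore
$$EU=kf_2\Big(\frac{\mu_3}{m+4}-\mu_2\Big)=0,\qquad E(\hat\sigma_0^2U)=\frac{kf_2}{m}\Big(\frac{\mu_4}{m+4}-\mu_3\Big)=2k(m+2)f_2. \tag{11}$$
Expanding $U^2$ and using the other two formulas in Proposition S1 gives
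$$EU^2=\mu_4(c_2f_2+c_3f_3+c_4f_4), \tag{12}$$
where
$$c_2=2(n+d-3),\qquad c_3=-4\alpha,\qquad c_4=\frac{k^2(m+8)(m+10)}{(m+4)^2}-(d-7)(d-8)\alpha,$$
$$\alpha=\frac{2k(m+8)}{m+4}-(d-5)(d-6)>0.$$
By homogeneity in $y$, (11) and (12) hold for every $\sigma$. By Step 1 and Lemma A1(i), they hold for all spherical errors. Since $E(S\mid R)=mR^2/n$, Theorem 1 follows.

*Step 3: comparison of the $f_j$.* We claim that
$$(d-2j)f_j\le f_{j-1},\qquad j=3,4, \tag{13}$$
with equality if $\beta=0$. Condition as in Step 1, and integrate the identity $\operatorname{div}(z\|z\|^{-2j})=(d-2j)\|z\|^{-2j}$ against $(r^2-\|z-\xi\|^2)_+^{m/2+j+1}$. There is no boundary term at the origin, because $d>2j$. In conditional expectation, we obtain
$$(d-2j)E(S^{j+2}A^{-j})=(m+2j+2)\,E\{S^{j+1}A^{-j}(A-z^T\xi)\}.$$
If $z^T\xi>0$, the weight $(r^2-\|z-\xi\|^2)_+^{m/2+j}$ is at least as large at $z$ as at $-z$. Hence $E(S^{j+1}A^{-j}z^T\xi)\ge0$, with equality if $\xi=0$. Since $\mu_{j+2}=(m+2j+2)\mu_{j+1}$, this proves (13).

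*Step 4: the variance.* Substitution gives
$$c_2+\frac{c_3}{d-6}+\frac{c_4}{(d-6)(d-8)}=2n+(d-3)^2\Big\{1-2q+\frac{(d-6)(m+10)}{(d-8)(m+8)}q^2\Big\}=\nu .$$
Because $q>1$ and $n+2>m+8$, the definition of $\nu$ shows that $\nu>2n+2(d-3)=c_2$. Thus $c_3+c_4/(d-8)>0$, and in particular $c_4>0$. Applying (13) twice in (12),
$$EU^2\le\mu_4\Big\{c_2f_2+\Big(c_3+\frac{c_4}{d-8}\Big)f_3\Big\}\le\mu_4\nu f_2,$$
with equality if $\beta=0$. The definition of $c$ is equivalent to $c\mu_4\nu=2k(m+2)$. So (11) yields
$$\operatorname{Var}(\hat\sigma_0^2)-\operatorname{Var}(\check\sigma^2)=4ck(m+2)f_2-c^2EU^2\ge c^2\nu\mu_4f_2 .$$
This is the first inequality in (8). The second is Jensen's inequality for the convex function $(S^2/A)^2$, with $ES=m\sigma^2$ and $EA=d\sigma^2+n\tau^2$. ∎

### Proof of Theorem 3

Write $u=\operatorname{tr}V$.

*Step 1: weights.* We construct $0<p<d/2$, $s_0>0$ and bounded functions $g_s=g_s(V)$, $s\ge s_0$, which vanish unless $u\le s/2$ and satisfy
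$$Eg_s=0,\qquad E(g_sV)=s^{1-p}I,\qquad Eg_s^2\le Cs^{-p}, \tag{14}$$
$$\int_{s_0}^\infty|g_s|\frac{ds}s\le C,\qquad\Big(\int_t^\infty|g_s|\frac{ds}s\Big)^2\le C\int_t^\infty g_s^2\frac{ds}s\quad(t\ge s_0). \tag{15}$$

Under (a), let $\mathcal L$ be the linear space of matrices $E(gV)$, where $g=g(V)$ is bounded, has mean zero, and vanishes for large $u$. If a symmetric matrix $\Lambda$ is orthogonal to $\mathcal L$, then $\operatorname{tr}(\Lambda V)$ is almost surely constant on each event $\{u\le t\}$, and hence almost surely constant. By (a) and the separating hyperplane theorem, $\mathcal L$ contains a positive definite matrix $\Gamma=E(gV)$.

Replacing $X$ by $X\Gamma^{1/2}$, we may assume that $\Gamma=I$. Choose $s_0$ so that $g=0$ for $u>s_0/2$. Then $p=2$ and $g_s=g/s$ satisfy (14) and (15).

Under (b), let $p=\kappa/2$. Choose $\lambda>1$ so that $P(t<u\le\lambda t)\asymp t^{-p}$ for $t\ge1$. For $s\ge s_0=4\lambda^2$, put $t=s/s_0$, $I_1=(t,\lambda t]$ and $I_2=(2\lambda t,2\lambda^2t]$. Define
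$$h_s=\frac{1\{u\in I_2\}}{P(u\in I_2)}-\frac{1\{u\in I_1\}}{P(u\in I_1)},\qquad g_s=\frac{d\,s^{1-p}h_s}{E(h_su)}.$$
We have $E(h_su)\asymp s$, so $|g_s|\le C$ and $Eg_s^2\le Cs^{-p}$. Column symmetry makes $E(g_sV)$ a multiple of $I$, and its trace is $ds^{1-p}$. This gives (14). For fixed $V$, $g_s$ vanishes unless $2u\le s\le4\lambda^2u$. Boundedness and the Cauchy–Schwarz inequality then give (15).

*Step 2: statistics whose conditional means do not depend on $X$.* For $j=1,2$ and $s\ge2u$, define
$$T_{j,s}=\frac{S^j}{\mu_j}\det(I-V/s)^{-1/2}\Big(1-\frac{b^T(sI-V)^{-1}b}{S}\Big)_+^{m/2+j-1},$$
with $T_{j,s}=0$ if $S=0$. These are variants of the classical unbiased estimators of a normal density (Ghurye and Olkin, 1969). Under normal errors, a shift of variable in the gamma integral gives
$$E\{S^j(1-x/S)_+^{m/2+j-1}\}=\mu_j\sigma^{2j}e^{-x/(2\sigma^2)},\qquad x\ge0. \tag{16}$$
Given $X$, the vector $b\sim N(\beta,\sigma^2V)$ is independent of $S$. A Gaussian convolution therefore gives
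$$E(T_{j,s}\mid X)=\sigma^{2j}\phi_s,\qquad\phi_s=\exp\{-\|\beta\|^2/(2s\sigma^2)\}. \tag{17}$$

We also need pointwise bounds. Let $J_s=1\{\|b\|^2\le sS\}$. If $u\le s/2$, then $\det(I-V/s)\ge1/2$, $(sI-V)^{-1}\succeq I/s$ and $(4sI-V)^{-1}\preceq I/(3s)$. Consequently,
$$0\le T_{1,s}\le\sqrt2\,\hat\sigma_0^2J_s,\qquad S^2J_s\le CT_{2,4s}. \tag{18}$$

*Step 3: the control variate.* Define
$$Z=\int_{s_0}^\infty g_sT_{1,s}\frac{ds}s .$$
As a function of $s$, $J_s$ is the indicator of a half-line. So (15) and (18) give
$$|Z|\le C\hat\sigma_0^2,\qquad Z^2\le C\int_{s_0}^\infty g_s^2\,T_{2,4s}\frac{ds}s. \tag{19}$$
Under normal errors, (10), (14) and (17) give $EZ=0$ and
$$E(SZ)=\sigma^4\int_{s_0}^\infty s^{-p-1}\Big(d-\frac{\|\beta\|^2}{s\sigma^2}\Big)\phi_s\,ds=\sigma^4\Big\{(d-2p)\int_{s_0}^\infty s^{-p-1}\phi_s\,ds+2s_0^{-p}\phi_{s_0}\Big\}.$$
The second equality is an integration by parts, using $2s\,\partial_s\phi_s=\|\beta\|^2\phi_s/(s\sigma^2)$.

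To pass to spherical errors, define the nonnegative random variable
$$\Psi_s=\frac{R^4}{n(n+2)}\Big(1-\frac{\|\beta\|^2}{sR^2}\Big)_+^{n/2+1}.$$
Formula (16), with $n$ in place of $m$, shows that $E\Psi_s=\sigma^4\phi_s$ under normal errors. For normal errors we therefore have
$$EZ=0,\qquad E(g_s^2T_{2,4s})=E(g_s^2)\,E\Psi_{4s},$$
$$E(SZ)=(d-2p)\int_{s_0}^\infty s^{-p-1}E\Psi_s\,ds+2s_0^{-p}E\Psi_{s_0}.$$
The random variables in these identities are continuous in $R$ and bounded by multiples of $R^2+R^4$. By Lemma A1(i), the identities hold for all spherical errors.

*Step 4: the variance.* Since $d>2p$, and $E\Psi_s>0$ for large $s$, we have $E(SZ)>0$. By (14) and (19),
$$EZ^2\le C\int_{s_0}^\infty s^{-p-1}E\Psi_{4s}\,ds\le C'E(SZ),$$
where $C'$ depends on neither $\beta$ nor the error distribution. The estimator $\delta=\hat\sigma_0^2-tZ$ is unbiased, and
$$\operatorname{Var}(\delta)-\operatorname{Var}(\hat\sigma_0^2)\le t\,(C't-2/m)\,E(SZ).$$
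Choose $0<t<2/(mC')$ small enough that (19) gives $|tZ|\le\hat\sigma_0^2/2$. ∎

### Proof of Theorem 4

The argument is a form of Blyth's (1951) method. The cutoff functions are of the kind used for nonlinear Liouville theorems (Mitidieri and Pohozaev, 2001).

*Step 1: the variance reduction.* Let $D=\delta-\hat\sigma_0^2$, and write $E_\beta$ for expectation at $(\beta,1)$. The variance assumption implies $E_\beta D^2\le8/m$. For fixed $\beta$, unbiasedness says that
$$E_\beta\big[D\,\sigma^{-n}\exp\{(1-\sigma^{-2})R^2/2\}\big]=0\quad\text{for all }\sigma>0.$$
Since $D$ is square integrable, we may differentiate at $\sigma=1$. This gives $E_\beta\{(S+Q-n)D\}=0$. The variance reduction $G(\beta)=\operatorname{Var}(\hat\sigma_0^2)-\operatorname{Var}(\delta)\ge0$ therefore satisfies
$$G(\beta)+E_\beta D^2=-\frac2mE_\beta\{(S-m)D\}=\frac2mE_\beta\{(Q-d)D\}. \tag{20}$$

*Step 2: averaging over $\beta$.* Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $L\ge2$, put $\pi_L(\beta)=\psi(\|\beta\|/L)^4$. The Hessian of $\pi_L$ vanishes outside $\mathcal A_L=\{L\le\|\beta\|\le2L\}$, and $\|\nabla^2\pi_L\|\le CL^{-2}\pi_L^{1/2}$. With $u=\operatorname{tr}V$, define
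$$M=\int\pi_LE_\beta D^2\,d\beta,\qquad M_1=\int_{\mathcal A_L}\pi_LE_\beta D^2\,d\beta,\qquad M_2=\int\pi_LE_\beta(D^2;u>L^2)\,d\beta .$$
These are finite, and $M_1,M_2\le M$.

Integrate (20) against $\pi_L$, and split the right side according to whether $u\le L^2$. For almost every $X$, (9), Fubini's theorem and two integrations by parts give
$$\int\pi_LE_\beta\{(Q-d)D\mid X\}\,d\beta=\int\operatorname{tr}(V\nabla^2\pi_L)\,E_\beta(D\mid X)\,d\beta .$$
We use this on $\{u\le L^2\}$. On $\{u>L^2\}$ we use $E_\beta\{(Q-d)^2\mid X\}=2d$. The Cauchy–Schwarz inequality, applied to each part, yields
$$\int\pi_LG\,d\beta+M\le C\{L^{d-4}E(u^2;u\le L^2)\,M_1\}^{1/2}+C\{L^dP(u>L^2)\,M_2\}^{1/2}. \tag{21}$$

This holds in every dimension. If $Eu^2<\infty$, the right side is at most $C(L^{d-4}M)^{1/2}$. Hence $\int\pi_LG\,d\beta\le CL^{d-4}$, which proves the remark following Theorem 4.

*Step 3: dimensions $d\le4$.* The tail assumption gives $L^dP(u>L^2)\le C$ and
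$$E(u^2;u\le L^2)\le2\int_0^{L^2}sP(u>s)\,ds\le CL^{4-d}\log L .$$
So (21) becomes
$$M\le C(M_1\log L)^{1/2}+CM_2^{1/2}, \tag{22}$$
and in particular $M\le C\log L$.

Suppose that $D$ is not almost surely zero. The distributions in the model are mutually absolutely continuous, so $E_\beta D^2>0$ for every $\beta$. Thus $M$ is positive and nondecreasing in $L$.

We claim that $M_2^{1/2}=o(M)$ as $L\to\infty$. If $M\to\infty$, this follows from $M_2\le M$. If $M$ is bounded, then $\int E_\beta D^2\,d\beta<\infty$, and $M_2\to0$ by dominated convergence. In either case, (22) gives $M^2\le CM_1\log L$ for large $L$.

Let $K_j=\int_{\|\beta\|\le2^j}E_\beta D^2\,d\beta>0$, and take $L=2^j$. Then $K_j\le M$ and $M_1\le K_{j+1}-K_j$. For all large $j$ we obtain
$$K_j\le Cj,\qquad K_{j+1}\ge K_j+\frac{K_j^2}{Cj}.$$
It follows that
$$\frac1{K_j}-\frac1{K_{j+1}}\ge\frac1{Cj+K_j}\ge\frac1{2Cj}.$$
The left side is summable in $j$ and the right side is not. This contradiction proves that $D=0$ almost surely. ∎

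## Supplemental Text: Moment calculations for Gaussian predictors

Let $X$ and $\epsilon$ have iid $N(0,1)$ entries, with $9\le d<n$, and put $W=X^TX$. Then $A=b^TWb$ and $B=b^TW^2b$. As before, $N=B-(n+d-3)A$, and here $f_j=E(A^{-j})$.

**Proposition S1.** *We have*
$$E(N/A^2)=-(d-3)(d-4)f_2,$$
$$E(N/A^4)=-4f_3-(d-7)(d-8)f_4,$$
$$E(N^2/A^4)=2(n+d-3)f_2-(d-5)(d-6)E(N/A^4).$$

*Proof.* We integrate by parts first in $V$, as in the Stein–Haff identity (Haff, 1979), and then in $b$. The pair $(b,V)$ has density $w\varphi$, where $\varphi$ is the $N(\beta,V)$ density at $b$ and
$$w(V)\propto\det(V)^{-(n+d+1)/2}\exp\{-\operatorname{tr}(V^{-1})/2\}.$$
Let a prime denote the derivative in $V$ in the direction $bb^T$, with $b$ fixed. Then $W'=-Wbb^TW$, and so
$$A'=-A^2,\qquad B'=-2AB,\qquad\frac{2w'}w=B-(n+d+1)A=N-4A.$$
The heat equation gives $2\varphi'=b^T(\nabla_b^2\varphi)b$.

Let $a$ be one of $A^{-2}$, $A^{-4}$ and $N/A^4$. These are homogeneous in $b$ of degree $-\ell$, with $\ell=4,8,6$ respectively. For fixed $b\ne0$, the function $aw\varphi$ and its derivative vanish at the boundary of the positive definite cone, because of the exponential factor in $w$.

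Each of $aw\varphi$, $a'w\varphi$, $aw'\varphi$ and $aw\varphi'$ is integrable. This follows from $B\le A\operatorname{tr}W$, from $2|\varphi'|\le A(1+Q)\varphi$, and from $E\{(1+Q)A^{-j}\mid X\}\le C$ for $0\le j\le4<d/2$. Hence $\int(aw\varphi)'\,dV\,db=0$.

Next, fix $V$. Euler's identity gives
$$\sum_{i,j}\partial_{b_i}\partial_{b_j}(b_ib_ja)=(d-\ell)(d-\ell+1)a.$$
Integrate by parts twice on $\{\|b\|>\eta\}$. The boundary terms are $O(\eta^{d-\ell})$ and vanish as $\eta\to0$. Thus $2\int a\varphi'\,db=(d-\ell)(d-\ell+1)\int a\varphi\,db$. Combining the two calculations,
$$E\{a(N-4A)+2a'\}=-(d-\ell)(d-\ell+1)\,Ea .$$
For the three choices of $a$, the derivative $2a'$ equals
$$\frac4A,\qquad\frac8{A^3},\qquad\frac{4N}{A^3}-\frac{2(n+d-3)}{A^2},$$
respectively. Substitution gives the three formulas. ∎
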